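# A short proof of the iteration bound for interior point methods based on a parameterized exponential kernel function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouafia, Benterki and Yassine stated an explicit iteration bound for the primal-dual interior point method defined by the kernel function $p(t^2-1)/2+\exp(p(1/t-1))-1$. We give a short, self-contained proof by comparing the damped Newton step with a gradient step on the barrier function. Exponential convexity is not used. The proof covers every $p>0$, every threshold $\tau\ge1$ and every update parameter $0<\theta<1$, from the usual starting point $x=s=e$. It gives the published bound for accuracies $\varepsilon\le n/2$. With the number of outer iterations rounded up, it gives half that bound for all $\varepsilon<n$. The step size comes from an explicit formula or an exact line search. It differs from the published default step, which need not preserve positivity and which we treat only in truncated form.

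**Mathematics Subject Classification.** 90C05, 90C51.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. We study the linear optimization problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\}$$

together with its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Polynomial interior point methods (IPMs) for this pair go back to Karmarkar [6]. Peng, Roos and Terlaky [8] improved the bounds for large-update IPMs by replacing the logarithmic barrier with self-regular barriers. Bai, El Ghami and Roos [3] simplified the analysis and turned it into a general scheme for kernel functions. Further kernels were studied by Amini and Peyghami [2] and Amini and Haseli [1], and Lesaja and Roos [7] extended the scheme to complementarity problems. Bouafia, Benterki and Yassine [4] applied it to

$$\psi(t)=p\,\frac{t^2-1}{2}+\exp\Big(\frac pt-p\Big)-1,\qquad p>0. \tag{1.1}$$

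For a threshold $\tau\ge1$, an update parameter $\theta$ and an accuracy $\varepsilon$, their Theorem 4.12 bounds the number of iterations by

$$C_p\,L_0^2\,\sqrt{\Psi_0}\;\frac{\log(n/\varepsilon)}{\theta}, \tag{1.2}$$

where

$$\Psi_0=\frac{p(p+3)}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{2\tau/p}\Big)^2,\qquad L_0=1+\frac1p\log\Big(1+\sqrt{8\Psi_0/p}\Big),$$

$$C_p=4+2\sqrt{2/p}\,(p+2)(p+4).$$

The simplest earlier route to such a bound that we know is the scheme of [3]. It handles the barrier update by solving a constrained maximization problem [3, Thm. 3.2]. It handles the Newton step by using exponential convexity to build a majorant, which is then analyzed in five lemmas [3, Lems. 4.1–4.5]. Both outcomes are expressed through inverse functions, which must be estimated in turn.

Our proof needs neither the maximization problem nor the majorant. The barrier update is estimated one coordinate at a time. The Newton step is written as a gradient step followed by a second-order correction. The gradient step is monotone in each coordinate, and it lifts the small coordinates by enough to absorb the correction. This observation, Lemma 4.1, gives positivity and descent together.

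Several ingredients are borrowed, although all are proved here. Lemma 3.1, the statement of Lemma 3.2 and the logarithmic estimate in Lemma 4.2 follow [3, 4]. Using the sum and the difference of the scaled directions is familiar from analyses of full Newton steps [5, 9]. Counting iterations through the square root of the barrier function is a special case of an argument in [8].

As in [4], we assume that $x=s=e$ is feasible, where $e$ is the all-one vector. A self-dual embedding achieves this [9].

Section 2 describes the algorithm. Section 3 treats the kernel function and the barrier update. Section 4 analyzes an inner iteration and proves the bound, and Section 5 concludes. Products, quotients and square roots of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2. The prototype algorithm

For a feasible triple $(x,y,s)$ with $x,s>0$, and for $\mu>0$, put

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

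The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2.1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ therefore satisfy

$$d_x+d_s=-\nabla\Psi(v),\qquad d_x^Td_s=\Delta x^T\Delta s/\mu=0. \tag{2.2}$$

A step of size $\alpha$ preserves the linear equations and produces

$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+^2=(v+\alpha d_x)(v+\alpha d_s). \tag{2.3}$$

Figure 1 shows the algorithm of [4]. Its cost is measured by the total number of inner iterations.

```
Input: τ ≥ 1, 0 < θ < 1, ε > 0.
x := e;  s := e;  μ := 1.
while nμ ≥ ε do                      (outer iteration)
    μ := (1 − θ)μ
    while Ψ(√(xs/μ)) > τ do          (inner iteration)
        solve (2.1) and select a suitable step size α
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

**Figure 1.** The algorithm.

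Our default step size is

$$\alpha^*=\frac{2p}{\lambda(\lambda+3)(p+\sigma)},\qquad\text{where }\ \lambda=p+\log\Big(1+\frac\sigma p\Big). \tag{2.4}$$

We call a step size *suitable* if $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha^*\sigma^2/4$. Lemma 4.2 shows that $\alpha^*$ is suitable and less than $1$. An exact line search on $\Psi$ is therefore suitable too.

## 3. The parameterized kernel function and its properties

Differentiating (1.1) gives

$$\psi'(t)=pt-\frac p{t^2}\exp\Big(\frac pt-p\Big),\qquad \psi''(t)=p+\Big(\frac{2p}{t^3}+\frac{p^2}{t^4}\Big)\exp\Big(\frac pt-p\Big). \tag{3.1}$$

Thus $\psi(1)=\psi'(1)=0$ and $\psi''(1)=p(p+3)$. The function $\psi''$ is decreasing and exceeds $p$, and $\psi'(t)\to-\infty$ as $t\to0$.

**Lemma 3.1.** *We have*

$$\frac p2(t-1)^2\le\psi(t)\le\frac{\psi'(t)^2}{2p}\quad(t>0),\qquad \psi(t)\le\frac{p(p+3)}2(t-1)^2\quad(t\ge1).$$

*In particular, $\sigma^2\ge2p\,\Psi(v)$.*

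*Proof.* The two bounds involving $(t-1)^2$ follow from Taylor's formula at $1$. Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\frac p2(1-t)^2\ge\psi(t)-\frac{\psi'(t)^2}{2p}.$$

Summing over the coordinates of $v$ proves the last assertion. ∎

**Lemma 3.2.** *If $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le\Psi_0$.*

*Proof.* Put $\beta=1/\sqrt{1-\theta}$ and $z_i=\sqrt{2\psi(v_i)/p}$. Then $\|z\|\le\sqrt{2\tau/p}$, and $v_i\le1+z_i$ by Lemma 3.1. We claim that

$$\psi(\beta v_i)\le\frac{p(p+3)}2\,\beta^2(\theta+z_i)^2.$$

If $\beta v_i<1$, this holds because $\psi(\beta v_i)\le\psi(v_i)=pz_i^2/2$. Otherwise $0\le\beta v_i-1=\beta(v_i-\sqrt{1-\theta})\le\beta(\theta+z_i)$, and Lemma 3.1 applies. Now sum over $i$ and use $\|\theta e+z\|\le\theta\sqrt n+\|z\|$. ∎

## 4. Decrease of the barrier function during an inner iteration

Consider an inner iteration, so that $\Psi(v)>\tau\ge1$ and $\sigma>\sqrt{2p}$. Define $t\in(0,1)$ and $M$ by

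$$\psi'(t)=-\sigma,\qquad M=\psi''(t)+\frac\sigma t.$$

**Lemma 4.1.** *If $0<\alpha\le2/M$, then $x_+,s_+>0$ and $\Psi(v_+)\le\Psi(v)-\alpha\sigma^2/4$.*

*Proof.* Put

$$h=\alpha/2,\qquad w=v-h\nabla\Psi(v),\qquad r=h(d_x-d_s).$$

By (2.2), we have $v+\alpha d_x=w+r$, $\;v+\alpha d_s=w-r$ and $\|r\|=h\sigma$.

Since $\psi'(v_i)\ge-\sigma$, each $v_i$ lies in $[t,\infty)$. On this interval $h\psi''\le hM\le1$, so the map $u\mapsto u-h\psi'(u)$ is nondecreasing. Comparing its values at $v_i$ and $t$ gives

$$w_i\ge t+h\sigma\ge t+|r_i|.$$

By (2.3), it follows that $x_+,s_+>0$ and $t\le v_{+,i}=\sqrt{w_i^2-r_i^2}\le w_i$.

On $[t,\infty)$ we have $\psi''\le\psi''(t)$ and $\psi'\ge-\sigma$. These two bounds give, respectively,

$$\Psi(w)-\Psi(v)\le-h\sigma^2+\frac{h^2\sigma^2}2\,\psi''(t),$$

$$\Psi(v_+)-\Psi(w)\le\sigma\sum_i(w_i-v_{+,i})=\sigma\sum_i\frac{r_i^2}{w_i+v_{+,i}}\le\frac{h^2\sigma^2}2\cdot\frac\sigma t.$$

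Adding them yields $\Psi(v_+)-\Psi(v)\le-h\sigma^2(1-hM/2)\le-h\sigma^2/2$. ∎

To make the decrease explicit, set

$$\lambda_0=p+\log\Big(1+\sqrt{2\Psi_0/p}\Big),\qquad \kappa=\frac{2(p+\sqrt{2p})\,\lambda_0(\lambda_0+3)}{p^2}.$$

**Lemma 4.2.** *We have $\alpha^*<1$ and $\alpha^*\le2/M$, so $\alpha^*$ is suitable. If $1<\Psi(v)\le\Psi_0$, then every suitable step satisfies*

$$\sqrt{\Psi(v_+)}\le\sqrt{\Psi(v)}-1/\kappa.$$

*Proof.* Either $p\ge2$ or $\sigma/p>1$. Hence $\lambda>\log2$, and $\alpha^*<2/(3\log2)<1$.

The equation $\psi'(t)=-\sigma$ says that $\exp(p/t-p)=t^2(t+\sigma/p)$. The right side is at most $1+\sigma/p$, so $p/t\le\lambda$. By (3.1),

$$M=\frac pt\Big(\frac pt+3\Big)\Big(t+\frac\sigma p\Big)\le\lambda(\lambda+3)\Big(1+\frac\sigma p\Big)=\frac2{\alpha^*}.$$

Write $1+\sigma/p=\exp(2u)$. A suitable step lowers $\Psi$ by at least

$$\frac{\alpha^*\sigma^2}4=\frac{p\,\sigma^2}{2\lambda(\lambda+3)(p+\sigma)}=2p^2\cdot\frac{\sinh u}{2u+p}\cdot\frac{\sinh u}{2u+p+3}.$$

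This expression increases with $\sigma$, because $(\sinh u)/u$ and $u/(2u+a)$, for $a>0$, increase with $u>0$. By Lemma 3.1, we may bound it below by its value at $\sigma=\sqrt{2p\Psi(v)}$, where $\lambda\le\lambda_0$. Since $\Psi(v)>1$, this gives

$$\Psi(v)-\Psi(v_+)\ge\frac{p^2\,\Psi(v)}{\lambda_0(\lambda_0+3)\big(p+\sqrt{2p\Psi(v)}\big)}\ge\frac{2\sqrt{\Psi(v)}}\kappa.$$

Divide by $\sqrt{\Psi(v)}+\sqrt{\Psi(v_+)}\le2\sqrt{\Psi(v)}$ to finish. ∎

**Theorem 4.3.** *Let $p>0$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<n$. Run the algorithm from the feasible point $x=s=e$ with any suitable step sizes. It reaches $n\mu<\varepsilon$ and $\Psi(v)\le\tau$ after at most*

$$\kappa\sqrt{\Psi_0}\,\Big\lceil\frac{\log(n/\varepsilon)}\theta\Big\rceil\ \le\ \frac12\,C_pL_0^2\sqrt{\Psi_0}\,\Big\lceil\frac{\log(n/\varepsilon)}\theta\Big\rceil \tag{4.1}$$

*inner iterations. If $\log(n/\varepsilon)\ge\theta/2$, in particular if $\varepsilon\le n/2$, this number is at most (1.2).*

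*Proof.* Since $1-\theta<\exp(-\theta)$, there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ outer iterations. Each begins with $\Psi\le\tau$, so Lemma 3.2 gives $\Psi\le\Psi_0$ after the update of $\mu$. By Lemma 4.2, at most $\kappa\sqrt{\Psi_0}$ inner iterations follow. This proves the first bound.

It remains to compare constants. From $\lambda_0\le pL_0$ and $L_0\ge1$ we get $2\kappa\le4(p+3)(1+\sqrt{2/p})L_0^2$. Moreover,

$$C_p-4(p+3)\big(1+\sqrt{2/p}\big)=2\sqrt{2/p}\,(p^2+4p+2)-4(p+2)\ge0,$$

because $2(p^2+4p+2)\ge(p+2)^2$ and $(p+2)\sqrt{2/p}\ge4$. This proves (4.1). The last assertion follows from $\lceil a\rceil\le2a$ for $a\ge1/2$. ∎

We now read off the orders of magnitude, for $n\ge2$, $\varepsilon\le n/2$ and $\theta$ bounded away from $1$. Note that $\kappa=O(\lambda_0^2/p)$ for $p\ge1$, and $\kappa=O(\lambda_0^2/p^{3/2})$ for $p<1$.

Large-update methods have $\tau=O(n)$ and $\theta=\Theta(1)$.

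- If $p\ge1$, then $\Psi_0=O(p^2n)$, and the bound is $O\big(\sqrt n\,(p+\log n)^2\log\frac n\varepsilon\big)$.
- If $p<1$, then $\Psi_0=O(n)$, and the bound is $O\big(\sqrt{n/p^3}\,\log^2\frac np\,\log\frac n\varepsilon\big)$.

Small-update methods have $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$.

- If $p\ge1$, then $\Psi_0=O(p^2)$, and the bound is $O\big(p^2\sqrt n\,\log\frac n\varepsilon\big)$.
- If $p<1$, then $\Psi_0=O(1)$, and the bound is $O\big(\sqrt{n/p^3}\,\log^2\frac2p\,\log\frac n\varepsilon\big)$.

These imply the four estimates that follow Theorem 4.12 in [4]. The next two remarks explain how our formulation differs from the one there. The proof does not depend on them.

**Remark 4.4 (rounding).** Either the ceiling or a restriction on $\varepsilon$ is necessary. If $n\psi(1/\sqrt{1-\theta})>\tau$, the algorithm performs at least one inner iteration for every $\varepsilon<n$, whereas (1.2) tends to $0$ as $\varepsilon\to n$.

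**Remark 4.5 (the published default step).** The algorithm in [4] leaves the step size open. Its analysis uses

$$\tilde\alpha=\Big[p+(p+2)(p+4)\sqrt{p\Psi/2}\;L^2\Big]^{-1},$$

where $\Psi=\Psi(v)$ and $L$ is $L_0$ with $\Psi$ in place of $\Psi_0$. The justification in [4, Lem. 4.7] treats the inverse of $-\psi'/2$ as increasing, although it is decreasing.

In fact, $\tilde\alpha$ need not preserve positivity at an arbitrary interior point. Take $A=(1,-1)$, $x=e$ and $v=(u,1)$ with $u<1$. Then $d_x$ is the projection of $(\sigma,0)$ onto the line through $v$, so $(d_s)_2=-\sigma u/(1+u^2)$. As $u\to0$, we have $\log\sigma\sim p/u$ and $\log(1/\tilde\alpha)\sim p/(2u)$. Hence $v_2+\tilde\alpha(d_s)_2\to-\infty$. We make no claim about runs that use $\tilde\alpha$ unmodified.

The truncated step $\min\{\tilde\alpha,2/M\}$ is covered by our argument. If the minimum is $2/M$, the step is suitable. Otherwise, for $1<\Psi\le\Psi_0$, Lemmas 3.1 and 4.1 give a decrease of at least

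$$\tilde\alpha\,p\Psi/2\ge2\sqrt\Psi/(C_pL_0^2).$$

In both cases $\sqrt\Psi$ drops by at least $1/(C_pL_0^2)$. So (1.2), with its last factor rounded up, also holds for this rule.

## 5. Concluding remarks

The iteration bound of [4] follows from a coordinatewise estimate of the barrier update and a comparison of the Newton step with a gradient step. With suitable step sizes and $p=\Theta(1)$, it gives $O(\sqrt n\log^2n\log\frac n\varepsilon)$ iterations for large updates and $O(\sqrt n\log\frac n\varepsilon)$ for small updates. Lemma 4.1 does not use the formula (1.1). It holds, with the same proof, for every kernel function whose second derivative is positive and nonincreasing and whose first derivative tends to $-\infty$ at $0$.
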